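# It Gets Better After All, Unless the Gaps Are Small: The Exact Effect of Sharing the Optimal Option in Multi-agent UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sharing rewards from the optimal option changes the regret of $K$ agents running the natural extension of the Upper Confidence Bound (UCB) algorithm. Madhushani and Leonard bounded the group regret at horizon $T$ by $O(K\log T+K\log K)$ with such sharing and by $O(K\log T)$ without it, and concluded that sharing is harmful. We compute the difference itself for Gaussian rewards. On every fixed instance and every graph with an edge, their conclusion is eventually reversed: each agent with a neighbor saves $(\log T)^{-\xi+o(1)}$, where $\xi$ is the exploration parameter. When the gaps are of order $T^{-p}$ with $1/(4\xi+6)\le p<1/2$, sharing is indeed harmful, and an agent of degree $d$ loses an amount proportional to $1-(d+1)^{-1/2}$. We find the exact leading term in both cases. For two options we prove that the threshold $1/(4\xi+6)$ is sharp on every graph with an edge.

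## 1 Introduction

Agents who face the same bandit problem can pool their observations. The simplest way is for each agent to run UCB [2] and to treat its neighbors' rewards as its own. Madhushani and Leonard [11] pointed out a possible defect of this rule. Additional samples of the optimal option shrink its exploration bonus, which makes the other options more attractive. They supported this with simulations and two regret upper bounds. However, a comparison of upper bounds does not order the quantities being bounded, so the following question remains.

*When does information about the optimal option increase regret, and by how much?*

The answer depends on two competing effects. As a benchmark, consider an agent who explores each suboptimal option until its index at the horizon falls below the optimal mean. A UCB agent usually stops a little earlier, because the optimal option still carries a small bonus. Sharing reduces this *shortfall*, which is the effect described in [11].

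A UCB agent can also overshoot the benchmark, because a very poor early reward can make it abandon the optimal option for a long time. Sharing reduces this *surplus* too. On a fixed instance, the expected shortfall decays like a power of $T$, while the expected surplus of an isolated agent decays only like a power of $\log T$. The second effect therefore wins eventually. Small gaps favor the first.

**Related work** The closest work is [11], whose model we use. Regret bounds for other cooperative UCB rules appear in [8, 9, 12, 13], and UCB with free observations is studied in [3].

For one agent, the papers [5, 6, 7] describe sample counts by balancing the indices of the options, and our treatment of the shortfall builds on that idea. The regret formula of [6] has relative error of order $\sqrt{\log\log T/\log T}$, which is too large to detect either effect. The link between early underestimation and heavy regret tails is due to [1, 4]. Fan and Glynn [4] find tail exponents above the scale $(\log T)^{1+\epsilon}$, whereas we need exact asymptotics at the scale $\log T$.

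Passage times over square-root boundaries are a classical subject of nonlinear renewal theory [14]. We prove directly the derivative estimate that we need. We know of no earlier result that determines the sign of the difference considered in [11].

**Key contributions**

- For fixed Gaussian instances, we prove that sharing eventually lowers regret, with an exact leading term that is uniform over all graphs.
- For small gaps, we prove that sharing raises regret, and we find the exact dependence on the degrees.
- For two options, we locate the gap exponent at which the sign changes.

## 2 Mathematical Formulation

There are $N\ge2$ options and $K$ agents. Option $i$ has mean $\mu_i$. The optimal option is unique and is denoted by $*$. Let $I$ be the set of the other options, and put
$$\Delta_i=\mu_*-\mu_i,\qquad \Delta=\min_{i\in I}\Delta_i,\qquad I_0=\{i\in I:\Delta_i=\Delta\}.$$
The agents are the vertices of an undirected graph $G$. Agent $k$ has degree $d_k$, and $m_k=d_k+1$.

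**Assumption 1** *Rewards from option $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$ with known $\sigma_i>0$. They are independent across agents and time steps.*

**Assumption 2** *At horizon $T$ the gaps are $\Delta_i=\theta_iT^{-p}$, where $\theta_i>0$ and $0\le p<1/2$ are fixed.*

The case $p=0$ is a fixed instance. Let $n_i^k(t)$ be the number of samples of option $i$ that agent $k$ takes through step $t$. Let $N_i^k(t)$ and $\widehat\mu_i^k(t)$ be the number and the average of all rewards from option $i$ that it has observed. Fix $\xi>1$ and write
$$a=\xi+1,\qquad \gamma_t=\sqrt{2a\log t},\qquad \gamma=\gamma_T.$$

**Definition 1 (Sampling Rule [11])** *In the first $N$ steps each agent samples every option once. At step $t+1>N$, agent $k$ selects an option maximizing*
$$Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\gamma_t\big/\sqrt{N_i^k(t)}.$$

**Definition 2 (Oracle Communication [11])** *Each reward from the optimal option reaches the neighbors of the sampling agent before the next step. No other reward is shared.*

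**Remark 1** The initial round is the usual convention, which [11] leaves implicit. Definition 2 is the rule as described in the text of [11] and used in its proof.

## 3 Theoretical Results

Let $R_G(T)=\sum_k\sum_{i\in I}\Delta_in_i^k(T)$ be the group regret under oracle communication, and let $R_\emptyset(T)$ be the group regret without communication. Write $\bar\Phi$ for the standard normal upper tail, and define
$$b_i=\frac{\sigma_i^2\gamma^2}{\Delta_i^2},\qquad b=\sum_{i\in I_0}b_i,\qquad
\omega=\frac{\Delta b}{\xi}\,\bar\Phi\Big(\gamma_b+\frac{\Delta}{\sigma_*}\Big),\qquad
\lambda=\frac{2\sigma_*\gamma}{\sqrt T}\sum_{i\in I}b_i.$$
We have $\lambda\asymp T^{2p-1/2}(\log T)^{3/2}$. When $p=0$, we have $\omega=(\log T)^{-\xi+o(1)}$.

**Theorem 1 (Effect of Sharing on Group Regret)** *Suppose that Assumptions 1 and 2 hold and that $G$ has an edge. Let $p_c=1/(4\xi+6)$, and let $T\to\infty$.*

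1. *If $p=0$, then*
$$\mathbb ER_G(T)-\mathbb ER_\emptyset(T)=-(1+o(1))\,\omega\cdot\#\{k:d_k\ge1\}.$$
*The $o(1)$ term is uniform over all $K$ and $G$.*

2. *If $0<p<p_c$, $N=2$ and $G$ is fixed, then*
$$\mathbb ER_G(T)-\mathbb ER_\emptyset(T)=-T^{-(2\xi+1)p+o(1)}.$$

3. *If $p_c\le p<1/2$ and $G$ is fixed, then*
$$\mathbb ER_G(T)-\mathbb ER_\emptyset(T)=(1+o(1))\,\lambda\sum_{k=1}^K\Big(1-\frac1{\sqrt{d_k+1}}\Big).$$

Appendix A contains the proof. For the complete graph, which is the headline case of [11], we obtain the following.

**Corollary 1 (Complete Graph)** *Let $G$ be complete with $K\ge2$. For each fixed Gaussian instance there is $T_0$, independent of $K$, such that $\mathbb ER_G(T)<\mathbb ER_\emptyset(T)$ for all $T\ge T_0$. If instead $p_c\le p<1/2$, sharing costs $(1+o(1))(K-\sqrt K)\lambda$.*

**Proof of Corollary 1** Put $d_k=K-1$ in parts 1 and 3. ∎

The term $K\log(d_{avg}+1)$ in the bound of [11], where $d_{avg}$ is the average degree, is unnecessary even without Gaussian rewards. The next statement is a routine adaptation of the single-agent analysis in [10, Chapter 8], and is proved in Appendix B. Its leading term is a quarter of the one in [11].

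**Proposition 1 (Graph-free Bound)** *For independent sub-Gaussian rewards with variance proxies $\sigma_i^2$, every $G$ and every $T\ge N$,*
$$\mathbb ER_G(T)\le K\sum_{i\in I}\Big[\frac{\sigma_i^2}{\Delta_i}\big(\gamma^2+\sqrt{2\pi}\,\gamma+2\big)+C_\xi\Delta_i\Big],$$
*where $C_\xi$ depends only on $\xi$.*

## 4 Relation to Simulation Results

We report no new simulations. The experiment in [11] has nine suboptimal options, unit gaps, unit variances and $T=500$, and it shows a loss from sharing. This is consistent with our analysis. For $\xi$ near 1, these parameters give $\lambda\approx10^2$ and $\omega\approx2\cdot10^{-6}$. The two expressions become equal only around $T=10^{24}$. This figure merely compares leading terms, and is not a proved bound on $T_0$.

## 5 Discussion and Conclusion

The drawback proposed in [11] is real for small gaps, but its leading term per agent saturates as the degree grows. It does not persist on any fixed Gaussian instance. There, protection against a poor first reward eventually outweighs it, and one neighbor gives the whole leading-order benefit. That benefit is numerically very small.

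Two questions remain open. We have not determined the sign when $N\ge3$ and $0<p<p_c$. We also have not treated the second comparison simulated in [11], between sharing all rewards and sharing only suboptimal ones.

## A Proof of Theorem 1

We first prove two lemmas about random walks, and then estimate the shortfall and the surplus. Throughout, $T$ is large. Positive constants $c,C$ may depend on $N,\xi,p,(\theta_i),(\sigma_i)$. They depend on $G$ only where $G$ is declared fixed. Note that $a>2$ and $b_i\asymp b$.

### A.1 Random walk estimates

In this subsection, $W$ is a random walk with standard normal increments.

**Lemma 1 (Boundary Crossing)** *For $x>0$, $g\ge1$, $1\le n_0\le n_1$, $m\ge1$ and $s\ge2$:*

(a) $\mathbb P(\exists n\ge n_0: W_n\ge xn)\le e^{-n_0x^2/2}$.

(b) $\mathbb P(\exists n\in[n_0,n_1]: W_n\le-g\sqrt n)\le Cg\,(1+\log(n_1/n_0))\,e^{-g^2/2}$.

(c) $\mathbb P(\exists t\ge s,\ \exists n\in[m,mt]: W_n\le-\gamma_t\sqrt n)\le C(\log s)^{3/2}s^{-a}$.

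**Proof of Lemma 1** For (a), apply the maximal inequality to the martingale $\exp(xW_n-nx^2/2)$.

For (b), we use the standard peeling argument. Cover $[n_0,n_1]$ by at most $1+2g^2\log(n_1/n_0)$ intervals with endpoint ratio $r=1+g^{-2}$. By Lévy's inequality, each contributes at most $2\bar\Phi(g/\sqrt r)\le Cg^{-1}e^{-g^2/2}$.

For (c), part (b) shows that the times $t\in[u,2u]$ contribute at most $C(\log u)^{3/2}u^{-a}$. Sum over $u=2^js$, $j\ge0$. ∎

**Lemma 2 (Sensitivity of a Passage Time)** *Let $\tau=\min\{n\ge1:W_n+vn\ge g\sqrt n\}$ and fix $v_0>0$. As $g\to\infty$, uniformly in $e^{-g^2}\le v\le v_0$,*
$$\partial_v\mathbb E\tau=-(2+o(1))\,g^2/v^3.$$

**Proof of Lemma 2** Put $\beta=g^2/v^2$ and $Y=v\sqrt\tau-g$. For $u>0$, evaluating the walk at $n=\lfloor(g+u)^2/v^2\rfloor$ gives $\mathbb P(Y>u)\le\bar\Phi(u-v_0)$.

Suppose that $Y<-u$. If $\tau\ge\beta/4$, then $\max_{n\le\beta}W_n\ge u\sqrt\beta/2$. Otherwise $W_\tau\ge(g/2)\sqrt\tau$. The maximal inequality and Lemma 1(b) therefore give
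$$\mathbb P(Y<-u)\le e^{-u^2/8}+Cg^3e^{-g^2/8}.$$
Since $Y\ge-g$, we obtain $\mathbb EY^4=O(1)$, and hence $\mathbb E\tau\sim\beta$.

Differentiating the Gaussian density gives $\partial_v\mathbb P(\tau=n)=\mathbb E[W_n;\tau=n]$. Its absolute value is at most $\sqrt{n\mathbb P(\tau=n)}$, which decays geometrically in $n$, locally uniformly in $v$. Thus $\partial_v\mathbb E\tau=\mathbb E[\tau W_\tau]$.

The overshoot $Z=W_\tau+Y\sqrt\tau$ satisfies $0\le Z\le|W_\tau-W_{\tau-1}|+v$. Also
$$\mathbb E(W_\tau-W_{\tau-1})^4\le\mathbb E\sum_{n\le\tau}(W_n-W_{n-1})^4=3\mathbb E\tau,$$
so $\|Z\|_2=O(\sqrt{g/v})$. Direct algebra gives
$$\tau-\beta=2(Z-W_\tau)/v-Y^2/v^2.$$
Multiply by $W_\tau$, and use Wald's identities $\mathbb EW_\tau=0$ and $\mathbb EW_\tau^2=\mathbb E\tau$. By Cauchy–Schwarz,
$$\big|\partial_v\mathbb E\tau+2\mathbb E\tau/v\big|\le\sqrt{\mathbb E\tau}\,\big(2\|Z\|_2/v+\|Y\|_4^2/v^2\big)=O(g^{3/2}/v^3).\qquad∎$$

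### A.2 Decomposition of the regret

Let the process continue beyond step $T$. Fix an agent $k$, and omit its superscript when there is no ambiguity.

Draw all suboptimal rewards of all agents in advance, and let $\mathcal F$ be the $\sigma$-field they generate. Write the average of the agent's first $n$ rewards from $i\in I$ as $\mu_i+\sigma_iS_{i,n}/n$.

List the optimal rewards that the agent observes, ordered by time and then by agent label. If the list is finite, extend it with fresh rewards. Write the average of its first $n$ entries as $\mu_*+\sigma_*W_n/n$. Given $\mathcal F$, whether a reward enters the list is decided before that reward is drawn. Hence **$W$ is a standard Gaussian walk independent of $\mathcal F$**.

Define
$$U_i(n,t)=-\Delta_i+\sigma_i\Big(\frac{S_{i,n}}n+\frac{\gamma_t}{\sqrt n}\Big),\qquad V(n,t)=\sigma_*\Big(\frac{W_n}n+\frac{\gamma_t}{\sqrt n}\Big).$$
Then $Q_i(t)=\mu_*+U_i(n_i(t),t)$ and $Q_*(t)=\mu_*+V(N_*(t),t)$. Both $U_i$ and $V$ increase with $t$. We say that an option is sampled *at count $n$* if the agent has sampled it $n$ times before.

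Let $L$ be the least integer $\ge N$ such that $Q_*(t)>\mu_*$ for all $t\ge L$. Since $m_k\le N_*(t)\le m_kt$ for $t\ge N$, Lemma 1(c) gives
$$\mathbb P(L>s\mid\mathcal F)\le C(\log s)^{3/2}s^{-a},\qquad s\ge2.\tag{1}$$
Define the $\mathcal F$-measurable quantities
$$\tau_i(x)=\min\{n\ge1:U_i(n,T)\le x\},\qquad \tau_i=\tau_i(0),\qquad \rho_i(u)=\min\{n\ge u:U_i(n,T)\le0\}.$$
Let $\bar\tau_i$ be the least $n$ such that $U_i(n',T)\le0$ for all $n'\ge n$. In steps $L+1,\dots,T$, option $i$ is never sampled at a count $n$ with $U_i(n,T)\le0$. Therefore
$$n_i(T)\le\rho_i\big(n_i(L\wedge T)\big)\le\max\{n_i(L\wedge T),\bar\tau_i\}.\tag{2}$$

The *shortfall* and the *surplus* are
$$B_k=\sum_{i\in I}\Delta_i(\tau_i-n_i(T))^+,\qquad D_k=\sum_{i\in I}\Delta_i(n_i(T)-\tau_i)^+.$$
Write $B_0,D_0$ for those of an isolated agent. The law of $\tau_i$ does not depend on $G$, so
$$\mathbb ER_G(T)-\mathbb ER_\emptyset(T)=\sum_{k:d_k\ge1}\big[(\mathbb EB_0-\mathbb EB_k)-(\mathbb ED_0-\mathbb ED_k)\big].\tag{3}$$

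Lemma 1(a) gives $\mathbb P(\bar\tau_i>n)\le e^{-n\gamma^2/(8b_i)}$ for integers $n\ge4b_i$, so $\|\bar\tau_i\|_2=O(b)$. By (1), $\|L\|_2=O(1)$. Thus (2) and Cauchy–Schwarz give, for every event $E$,
$$\mathbb E\Big[B_k+D_k+\sum_{i\in I}\Delta_i\tau_i;\,E\Big]\le C\Delta b\sqrt{\mathbb P(E)}.\tag{4}$$
In particular, an event of probability $O(1/T)$ contributes $o(\lambda)$, because $\lambda\asymp b\gamma/\sqrt T$.

Let $\mathcal G_k\in\mathcal F$ be the event that $|S_{i,n}|\le\sqrt{2/a}\,\gamma\sqrt n$ for all $i\in I$ and $n\le T$. A union bound gives $\mathbb P(\mathcal G_k^c)\le2N/T$. As $\sqrt{2/a}<1$, there are constants $c_1,c_2>0$ such that, on $\mathcal G_k$,
$$U_i(n,t)>\Delta\quad(n\le c_1b,\ T/2\le t\le T),\qquad U_i(n,T)<0\quad(c_2b\le n\le T).\tag{5}$$
By (2) and (5), $D_k\le C\Delta L\,\mathbb I_{\{L>c_1b\}}$ on $\mathcal G_k$. Together with (1) and (4), this gives
$$\mathbb E[D_k;E]\le C\,\mathbb P(E)\,\Delta b^{-\xi}(\log b)^{3/2}+o(\lambda)\qquad\text{for }E\in\mathcal F.\tag{6}$$

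Finally, put $y=\sigma_*\gamma/\sqrt T$, which is $o(\Delta)$. The time $\tau_i(x)$ is the passage time of Lemma 2 for the walk $-S_i$, with $g=\gamma$ and $v=(\Delta_i+x)/\sigma_i$. Integrating in $v$ gives, for each fixed $z>0$,
$$\sum_{i\in I}\Delta_i\,\mathbb E[\tau_i-\tau_i(zy)]=(z+o(1))\lambda.\tag{7}$$

### A.3 The shortfall

**Lemma 3 (Shortfall)** *Let $0\le p<1/2$.*

(a) *Outside an event of probability $O(1/T)$, some $t\in[T/2,T)$ satisfies $U_i(n_i(t),T)\le4y$ for all $i\in I$. Moreover $\mathbb EB_k=O(\lambda)$. Both bounds are uniform in $G$.*

(b) *For fixed $G$, $\mathbb EB_k=(m_k^{-1/2}+o(1))\lambda$.*

**Proof of Lemma 3** (a) Let $s=\lceil\sqrt T/\Delta\rceil$, so that $b=o(s)$ and $s=o(T/\log T)$. Suppose that $\mathcal G_k$ holds, that $L\le s/2$, and that $|W_n|\le2\gamma n/\sqrt T$ for all $n\ge T/2$. By (1) and Lemma 1(a), this fails with probability $O(1/T)$.

By (2) and (5), the agent takes at most $L+O(b)<s$ suboptimal samples through step $T$. It therefore selects the optimal option at some step $t+1$ with $T-s\le t<T$. There $N_*(t)\ge T/2$, so
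$$U_i(n_i(t),t)\le V(N_*(t),t)\le(2+\sqrt2)y.$$
By (5), this forces $n_i(t)>c_1b$. Consequently
$$U_i(n_i(t),T)-U_i(n_i(t),t)\le\frac{Cs}{T\gamma\sqrt b}=o(y).\tag{8}$$
This proves the first claim, which implies $n_i(T)\ge\tau_i(4y)$. The second claim follows from (4) and (7).

(b) Fix $0<\eta<m_k^{-1/2}/2$ and put $x_\pm=(m_k^{-1/2}\pm2\eta)y$. Let $\mathcal G=\bigcap_j\mathcal G_j$. Let $\mathcal W$ be the event that $L^j\le c_1b$ for every agent $j$ and that $|W_n|\le\eta\gamma n/\sqrt T$ for all $n\ge T/2$. By (1) and Lemma 1(a), $\mathbb P(\mathcal W^c\mid\mathcal F)$ is bounded by a deterministic $o(1)$.

On $\mathcal G\cap\mathcal W$, each agent takes $O(b)$ suboptimal samples. Hence, for $T-T/\log T\le t<T$, we have $N_*(t)\sim m_kT$ and
$$|V(N_*(t),t)-m_k^{-1/2}y|\le(\eta+o(1))y.\tag{9}$$
We claim that on this event
$$\tau_i(x_+)\le n_i(T)\le\tau_i(x_-).\tag{10}$$
The lower bound follows as in (a), using (8) and (9). For the upper bound, suppose that $n_i(t)=n:=\tau_i(x_-)$ with $t<T$. By (5), $n\asymp b$ and $t\ge n>c_1b\ge L$. There are two cases.

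- If $t\ge T-T/\log T$, then $U_i(n,t)\le x_-<V(N_*(t),t)$ by (9).
- Otherwise $\gamma-\gamma_t\ge c\gamma^{-3}$. Since $y\gamma^3\sqrt b\to0$, we get $U_i(n,t)\le x_--c\gamma^{-3}b^{-1/2}<0<V(N_*(t),t)$.

In both cases option $i$ is not selected, which proves (10).

The variables $\tau_i-\tau_i(x)$ are $\mathcal F$-measurable. By (a), (4) and (7), the complement of $\mathcal G\cap\mathcal W$ thus contributes $o(\lambda)$ to $\mathbb EB_k$ and to $\sum_i\Delta_i\mathbb E[\tau_i-\tau_i(x_\pm)]$. Now (7) and (10) give $|\mathbb EB_k/\lambda-m_k^{-1/2}|\le2\eta+o(1)$. Let $\eta\to0$. ∎

### A.4 The surplus for fixed gaps

**Lemma 4 (Surplus for Fixed Gaps)** *Let $p=0$. Then $\mathbb ED_0\sim\omega$. If $d_k\ge1$, then $\mathbb ED_k=o(\omega)$ uniformly in $G$.*

**Proof of Lemma 4** Here $b\asymp\gamma^2\asymp\log T$. Put
$$H=\lceil b^{a+1}\rceil,\qquad \epsilon=b^{-1/5},\qquad h(s)=\bar\Phi(\gamma_s+\Delta/\sigma_*).$$
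By Mills' ratio, $h$ is regularly varying with index $-a$. Karamata's theorem gives $\int_s^\infty h\sim sh(s)/\xi$. Hence
$$\Delta\int_{b'}^{H-1}h(s)\,ds\sim\omega\qquad\text{whenever }b'\sim b.\tag{11}$$

Let $\mathcal T$ be the event that $|S_{i,n}|\le\max(n,b)^{1/8}\sqrt n$ for all $i\in I$ and $n\ge1$. By a union bound, $\mathbb P(\mathcal T^c)$ decays faster than any power of $b$. By (1) and (4), the complement of $\mathcal T\cap\{L\le H\}$ contributes $O(b^{-a})=o(\omega)$ to $\mathbb ED_k$. On $\mathcal T$, substitution in the definition of $U_i$ gives
$$(1-\epsilon)b_i\le\tau_i\le\bar\tau_i\le(1+\epsilon)b_i,\qquad U_i(n,t)\le-\Delta+\epsilon\quad(n\ge b^{3/4},\ t\le H).\tag{12}$$

*Step 1: a bound for every agent.* Let $J$ be the last step $t+1\in(N,H]$ for which $Q_*(t)\le\mu_*-\Delta+\epsilon$, with $J=N$ if there is none. Uniformly in $\sqrt b\le s\le H$ and in $G$,
$$\mathbb P(J>s\mid\mathcal F)\le\sum_{n\ge m_k}\bar\Phi\Big(\gamma_{s-1}+\frac{(\Delta-\epsilon)\sqrt n}{\sigma_*}\Big)\le\big(\mathbb I_{\{m_k=1\}}+o(1)\big)h(s).\tag{13}$$
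Indeed, the term $n=1$ is asymptotic to $h(s)$ because $\epsilon\gamma_H\to0$. The other terms sum to $o(h(s))$ because $\bar\Phi(x+z)\le e^{-xz}\bar\Phi(x)$ for $x,z\ge0$.

Work on $\mathcal T\cap\{L\le H\}$. By (2), option $i$ contributes to $D_k$ only if $n_i(L)>\tau_i$. In that case (12) shows that its last sample through step $L$ was taken by step $J$. Hence (2) and (12) give
$$D_k\le\sum_{i\in I}\Delta_i\big(n_i(J)-(1-3\epsilon)b_i\big)^+\le CJ\,\mathbb I_{\{J>cb\}}.\tag{14}$$
If $m_k\ge2$, then (13) and (14) give $\mathbb ED_k=o(bh(b))=o(\omega)$.

*Step 2: the upper bound for an isolated agent.* Put $w=\sqrt{\gamma_b}$. Let $\mathcal B\in\mathcal F$ be the event that $|S_{i,n}|\le w\sqrt n$ for all $i\in I$ and $n\le H$. Lemma 1(b) gives $\mathbb P(\mathcal B)\to1$. On $\mathcal B$, uniformly for $t\le H$ and $i\in I$,
$$n_i(t)>b^{3/4}+1\quad\Longrightarrow\quad i\in I_0\ \text{ and }\ n_i(t)\le(1+o(1))\,tb_i/b.\tag{15}$$
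To see this, let $t'+1\le t$ be the last step at which $i$ was sampled. Then $t'\ge b^{3/4}$, so $w=o(\gamma_{t'})$. Comparing indices at time $t'$ gives, for each $l\in I_0$,
$$-\Delta+(1-o(1))\frac{\sigma_l\gamma_{t'}}{\sqrt{n_l(t)}}\le-\Delta_i+(1+o(1))\frac{\sigma_i\gamma_{t'}}{\sqrt{n_i(t)}}.$$
The last fraction tends to zero, so $\Delta_i=\Delta$. It follows that $n_i(t)b_l/b_i\le(1+o(1))n_l(t)$. Summing over $l\in I_0$ proves (15).

On $\mathcal B\cap\mathcal T\cap\{L\le H\}$, (14) and (15) give
$$D_0\le\Delta\big((1+o(1))J-(1-3\epsilon)b\big)^+.$$
By (11) and (13), the right side has expectation at most $(1+o(1))\omega$. The event $\mathcal B^c$ contributes $o(\omega)$ by (13) and (14).

*Step 3: the lower bound for an isolated agent.* Suppose that $\mathcal B\cap\mathcal T$ holds and that $W_1<-\gamma_s-\Delta/\sigma_*$, where $b\le s\le H-1$. By independence this has probability $(1-o(1))h(s)$. For $N\le t\le s$ and $l\in I_0$,
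$$V(1,t)<-\Delta-\sigma_*(\gamma_s-\gamma_t)\le-\Delta-\sigma_l(w-\gamma_t)^+\le U_l(n_l(t),t),\tag{16}$$
because $w=o(\gamma_s)$. So the optimal option is sampled only once through step $\lfloor s\rfloor$. By (15), the options in $I_0$ receive at least $s-O(b^{3/4})$ samples. By (12), $D_0\ge\Delta(s-b')$ for a deterministic $b'\sim b$ with $b'\ge b$. Integrating over $s$ and using (11) gives $\mathbb ED_0\ge(1-o(1))\omega$. ∎

### A.5 The surplus below the threshold

**Lemma 5 (Comparison for Two Options)** *Let $N=2$ and $0<p<p_c$. Fix $G$ and an agent with $d_k\ge1$. Then $\mathbb ED_0-\mathbb ED_k\ge c\chi$, where $\chi=\Delta b^{-\xi}/\gamma$.*

**Proof of Lemma 5** We couple agent $k$ with an isolated agent whose optimal rewards are slightly lowered, and then remove the perturbation by a change of measure. Omit the subscript of the suboptimal option. Note that $p<1/10$, $\lambda=o(\chi)$ and $\gamma_b\sim\sqrt{2p}\,\gamma$. Put
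$$H=\lceil b\gamma^5\rceil,\qquad \bar n=\lceil b\gamma^{-7/2}\rceil.$$

*Step 1: negligible events.* Fix $\epsilon>0$ with $(2-4\epsilon)a>4$. Let $\mathcal A\in\mathcal F$ be the event on which the following hold:

- (A1) $|S_n|\le\gamma^\epsilon\sqrt n$ for all $n\le T$.
- (A2) $S_n>-\gamma_t\sqrt n$ whenever $t\ge\gamma^{2-4\epsilon}$ and $1\le n\le t$.
- (A3) No $n\le2b$ satisfies $0<U(n,T)\le4y$.

The density of $U(n,T)$ is at most $C\sqrt n$, so (A3) fails with probability $O(yb^{3/2})=T^{3p-1/2+o(1)}$. With Lemma 1(b,c), this gives $\mathbb P(\mathcal A^c)=o(\gamma^{-4})$. On $\mathcal A\subseteq\mathcal G_k$ we have $\tau\sim b$, and $U(n,T)<0$ for $3b/2\le n\le T$.

Call $n\le T$ an *$s$-barrier* if $V(n,s)\le-\Delta/2$. Let $E_s$ be the event that one exists, and $E_s'$ the event that one exists above $\bar n$. Since $\Delta\sqrt{\bar n}\asymp\gamma^{-3/4}$, Lemma 1(b) gives, for $b/2\le s\le2H$,
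$$\mathbb P(E_s)\le C\gamma^3s^{-a},\qquad \mathbb P(E_s')\le C\gamma^3e^{-c\gamma^{1/4}}s^{-a}.\tag{17}$$
On $\mathcal A$, if $\tau\le u\le t\le2H$, then $U(u,t)\le-(1-\sqrt{2p}-o(1))\Delta\le-\Delta/2$. This has the following consequence.

> (★) On $\mathcal A$, if the suboptimal option is sampled at a count $u\ge\tau$ by step $2H$, then the current value of $N_*$ is an $s$-barrier for every $s\in[b/2,u]$.

Let $\mathcal A'=\mathcal A\cap\{L\le H\}\cap(E'_{b/2})^c$. By (6), (1) and (17), respectively,
$$\mathbb E[D_k;(\mathcal A')^c]\le o(\chi)+C\Delta\gamma^3H^{-\xi}+C\Delta H\,\mathbb P(E'_{b/2})=o(\chi).\tag{18}$$

Consider the isolated agent driven by the walks $S$ and $W$. Let $M(W)$ be its suboptimal count after $2H$ steps, and set
$$F(W)=\Delta\big(\rho(M(W))-\tau\big)\,\mathbb I_{\mathcal A}\ge0.$$
By Lemma 3(a) and (A3), this agent has $D_0\ge F(W)$ outside an event of probability $O(1/T)$. Since $F\le C\Delta H$,
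$$\mathbb ED_0\ge\mathbb EF(W)-o(\chi).\tag{19}$$

*Step 2: pathwise comparison.* Set
$$e_n=\frac{A\min(n,\bar n)^{3/2}}{b\gamma},\qquad \widetilde W_n=W_n-e_n,$$
and define $\widetilde V$ from $\widetilde W$ as $V$ is defined from $W$. For $u\ge b/4$ we have $\gamma_{u+n}-\gamma_u\le Cn/(b\gamma)$. A large enough constant $A$ therefore ensures that
$$\widetilde V(n,u+n)<V(n,u)\qquad(u\ge b/4,\ n\le\bar n).\tag{20}$$

We claim that $F(\widetilde W)\ge D_k$ on $\mathcal A'$. Assume $D_k>0$, and let $u^\dagger$ be the last count at which agent $k$ samples the suboptimal option through step $L$. By (2), $u^\dagger\ge\tau$. For $1\le u\le u^\dagger$, let $\nu_u$ be its value of $N_*$ when it samples at count $u$. This sequence is nondecreasing, and (★) gives $\nu_u\le\bar n$.

For $b/4\le u\le u^\dagger$, we have $V(\nu_u,t)\le U(u,t)$ at some $t\ge u$. Since $\sigma_*/\sqrt{\nu_u}\ge\sigma/\sqrt u$, the inequality persists when $t$ is lowered to $u$. By (20),
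$$\widetilde V(\nu_u,u+\nu_u)<V(\nu_u,u)\le U(u,u)\le U(u,u+\nu_u).\tag{21}$$
Describe the isolated agent driven by $(S,\widetilde W)$ by its state (optimal count, suboptimal count). By (21), it selects the suboptimal option in each of these states $(\nu_u,u)$.

To handle smaller counts, let $u^\circ$ minimize $U(u,u)$ over the integers in $[\sqrt b,b/2]$, and put $\nu=\nu_{u^\circ}$. In this range, (A1) gives $U(u,u)=-\Delta+(1+o(1))\sigma\gamma_u/\sqrt u$. Hence $u^\circ\ge b/4$, and
$$V(\nu,u^\circ)\le U(u^\circ,u^\circ)\le-(1-2\sqrt p-o(1))\Delta<0.$$
We check that $\widetilde V(\nu,t)<U(u,t)$ for every $u\le u^\circ$, where $t=u+\nu$.

- If $u\ge\sqrt b$, then (21) gives $\widetilde V(\nu,t)\le\widetilde V(\nu,u^\circ+\nu)<U(u^\circ,u^\circ)\le U(u,u)\le U(u,t)$.
- If $u<\sqrt b$ and $t\ge b^{3/4}$, then $t<u^\circ$, so $\widetilde V(\nu,t)<0$. By (A1), $U(u,t)\ge-\Delta+c\gamma b^{-1/4}>0$.
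- If $t<b^{3/4}$, then $\widetilde V(\nu,t)<-\sigma_*(\gamma_{u^\circ}-\gamma_t)/\sqrt t\le-\Delta-c\gamma/\sqrt t$. When $t\ge\gamma^{2-4\epsilon}$, (A2) gives $U(u,t)>-\Delta$. Otherwise $\gamma/\sqrt t\ge\gamma^{2\epsilon}$, while (A1) gives $U(u,t)\ge-\Delta-\sigma\gamma^\epsilon$.

Thus, for every $u\le u^\dagger$, the isolated agent selects the suboptimal option in state $(\nu_{\max(u,u^\circ)},u)$. Starting from $(1,1)$, it cannot cross this nondecreasing boundary. It therefore reaches suboptimal count $u^\dagger+1$ by step $H+\bar n\le2H$. The claim follows from (2) and the monotonicity of $\rho$.

*Step 3: a strict gain.* Let $\Gamma$ be the event that
$$-\gamma_{3b}-1\le W_1<-\gamma_{3b}-\Delta/\sigma_*$$
and that no $n\ge2$ is a $(b/2)$-barrier. The first condition has probability at least $cb^{-a}/\gamma$, since $\Delta\gamma\to0$. Under it, such a barrier requires $W_n-W_1\le-\frac14\gamma_b\sqrt{n-1}$ for some $2\le n\le T$. This has conditional probability $o(1)$ by Lemma 1(b). Hence $\mathbb P(\mathcal A\cap\Gamma)\ge cb^{-a}/\gamma$.

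Agent $k$ has $N_*\ge2$ after the initial round, so (2) and (★) give $D_k=0$ on $\mathcal A'\cap\Gamma$. On $\mathcal A\cap\Gamma$, inequality (16) applies to the perturbed isolated agent with $s=3b$ and $w=\gamma^\epsilon$, and gives $F(\widetilde W)\ge\Delta b$. Together with Step 2, this shows that
$$F(\widetilde W)\ge D_k\,\mathbb I_{\mathcal A'}+\Delta b\,\mathbb I_{\mathcal A\cap\Gamma}.$$
By (18),
$$\mathbb EF(\widetilde W)\ge\mathbb ED_k+c\chi.\tag{22}$$

*Step 4: removing the perturbation.* Put
$$\delta^2=\sum_n(e_n-e_{n-1})^2,\qquad \zeta=-\delta^{-1}\sum_n(e_n-e_{n-1})(W_n-W_{n-1}).$$
Then $\delta\asymp\bar n/(b\gamma)\asymp\gamma^{-9/2}$, and $\zeta$ is standard normal. The Gaussian change of measure gives
$$\mathbb EF(\widetilde W)=\mathbb E\big[F(W)e^{\delta\zeta-\delta^2/2}\big].\tag{23}$$

For $b/2\le s\le2H$, we claim that
$$\mathbb P(E_s,\ \zeta>\gamma^{1/4})\le C\gamma(\log\gamma)s^{-a}.\tag{24}$$
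Barriers above $\bar n$ are covered by (17), and barriers in $[\bar n\gamma^{-2},\bar n]$ by Lemma 1(b). For earlier barriers, write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ contains the terms with $n\le\bar n\gamma^{-2}$. Its variance is $O(\gamma^{-4})$, so $\mathbb P(\zeta_1>1)\le e^{-c\gamma^4}=o(s^{-a})$. The variable $\zeta_2$ is independent of these barriers, and $\mathbb P(\zeta_2>\gamma^{1/4}-1)\le e^{-c\sqrt\gamma}$. Multiplying by the first bound in (17) proves (24).

We have $F(W)\le C\Delta M\,\mathbb I_{\mathcal A\cap\{M>\tau\}}$, where $M=M(W)$. By (★), the event $\mathcal A\cap\{M>\tau\}$ implies $E_s$ for all $s\in[b/2,M-1]$. Integrating (17) and (24) over $s$ gives
$$\mathbb EF(W)\le C\gamma^4\chi,\qquad \mathbb E[F(W);\zeta>\gamma^{1/4}]\le C\gamma^2(\log\gamma)\chi.$$
Split (23) at $\zeta=\gamma^{1/4}$ and at $\zeta=2\gamma$. Since $\bar\Phi(2\gamma-\delta)\le1/T$, we obtain
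$$\mathbb EF(\widetilde W)-\mathbb EF(W)\le C\gamma^{-17/4}\gamma^4\chi+C\gamma^{-7/2}\gamma^2(\log\gamma)\chi+C\Delta H/T=o(\chi).$$
Combining this with (19) and (22) proves the lemma. ∎

### A.6 Completing the proof

**Proof of Theorem 1** We substitute the estimates in (3).

If $p=0$, then $\lambda=o(\omega)$. Lemmas 3(a) and 4 give part 1, uniformly in $G$.

If $p>0$, then (6) gives $\mathbb ED_0+\mathbb ED_k\le C\Delta b^{-\xi}\gamma^3+o(\lambda)$. Moreover
$$\frac{\Delta b^{-\xi}\gamma^3}{\lambda}\asymp\gamma^{-2\xi}\,T^{1/2-(2\xi+3)p}.$$
For $p\ge p_c$ this ratio tends to zero, and Lemma 3(b) gives part 3.

For $0<p<p_c$, the shortfalls are $O(\lambda)=o(\chi)$. When $N=2$, Lemma 5 and (6) therefore give
$$c\Delta b^{-\xi}\gamma^{-1}\le\mathbb ER_\emptyset(T)-\mathbb ER_G(T)\le C\Delta b^{-\xi}\gamma^3.$$
Both bounds are $T^{-(2\xi+1)p+o(1)}$, which gives part 2. ∎

## B Proof of Proposition 1

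Use the notation of Section A.2, with walks that now have 1-sub-Gaussian increments. In the proof of Lemma 1(b), replace Lévy's inequality by the exponential maximal inequality, which bounds each block by $e^{-g^2/(2r)}$. The proof of Lemma 1(c) then gives $\mathbb P(L>s)\le C_\xi(\log s)^2s^{-a}$ for integers $s\ge N$. After enlarging $C_\xi$, we have $\mathbb E(L-N+1)\le C_\xi$.

Option $i$ is sampled at most $L-N+1$ times through step $L$. In later steps up to $T$, it is sampled only at counts $n$ with $U_i(n,T)>0$. By the sub-Gaussian tail bound, the expected number of such counts is at most
$$\int_0^\infty\exp\Big(-\tfrac12\big((\Delta_i\sqrt u/\sigma_i-\gamma)^+\big)^2\Big)\,du=\frac{\sigma_i^2}{\Delta_i^2}\big(\gamma^2+\sqrt{2\pi}\,\gamma+2\big).$$
Multiply by $\Delta_i$, and sum over options and agents. ∎
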